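# Criteria for Sufficient Matrices up to a Tolerance

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The standard tests for sufficiency of an $n\times n$ matrix $A$ examine about $2^n$ principal submatrices or principal transforms. We study tests with a tolerance $\tau\in(0,1)$. Such a test either exhibits a negative principal minor of $A$ or shows that $(A+\tau I)(I+\tau A)^{-1}$ is a **P**-matrix, and hence sufficient. We bound the number of determinant signs needed for this. Up to polynomial factors, it is $2^{(1-\tau+o(\tau))n}$ as $\tau\to0$, it is at most $2^{(1-\tau/17)n}$ for every $\tau$, and it lies between $4^{n/(R+1)}$ and $R^{18n/R}$ when $R=(1+\tau)/(1-\tau)$ is between $3$ and $n$. The upper bounds yield algorithms. In particular, the sign-real spectral radius can be found to any fixed relative accuracy in deterministic time $c^n$ with $c<2$, times a polynomial in the input length.

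## 1. INTRODUCTION

Sufficient matrices were introduced by Cottle, Pang, and Venkateswaran [3] for the study of the linear complementarity problem. One calls $A\in\mathbb R^{n\times n}$ *column sufficient* if the products $x_i(Ax)_i$ can all be nonpositive only when they all vanish, *row sufficient* if $A^T$ has this property, and *sufficient* if both do. All three classes lie between **P** and $\mathbf P_0$, the classes of matrices with positive and with nonnegative principal minors.

Finite tests for these classes were given by Cottle and Guu [2] and by Väliaho [20], who compared their operation counts and concluded that they are usable only for small $n$. Every one of the counts has the factor $2^n$, as does the **P**-matrix test of Tsatsomeros and Li [18]. Exact recognition is coNP-complete; see [4, 19], and [8] for sufficient matrices. In polynomial time, Rump's cycle bounds [15] determine the sign-real spectral radius, which measures the margin by which the **P**-property holds, within a factor $O(n)$. His test [16] need not examine all minors, but has no better worst-case guarantee.

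We ask how much of the work remains when an error is tolerated. For $0<\tau<1$, call $A$ *$\tau$-admissible* if

$$\det(A+D)>0\quad\text{for every diagonal } D \text{ with diagonal elements in }[\tau,1/\tau].\tag{1.1}$$

Every (row, column) sufficient matrix is $\tau$-admissible. Conversely, if $A$ is $\tau$-admissible, then

$$A_\tau:=(A+\tau I)(I+\tau A)^{-1}$$

is sufficient, and $\|A_\tau-A\|\le 2\tau/(1-\tau)$ when $\|A\|\le1$. A *test with tolerance $\tau$* must either find a negative principal minor of $A$ or establish (1.1). It does not separate the classes between **P** and $\mathbf P_0$, and we claim no improvement for exact recognition.

For maximum satisfiability, a tolerance is known to reduce the base of the exponential running time [7]. There, good approximate solutions are plentiful. Here a matrix may violate (1.1) with just one negative principal minor, so no minor can be skipped. The saving comes from adding positive numbers to some diagonal elements before taking minors.

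Section 2 expresses (1.1) through a multiaffine polynomial. In Section 3 we show that a nonzero multiaffine polynomial which is nonpositive somewhere well inside a cube is negative at a suitable random point with probability far above $2^{-n}$. Section 4 contains the main results. We obtain fixed lists of determinants whose signs form a test for all real $A$, and we prove that every test based on such signs needs about $2^{(1-\tau)n}$ of them. The exponents agree to first order as $\tau\to0$, and up to a logarithmic factor as $\tau\to1$. In Section 5 we derive algorithms. They approximate the sign-real spectral radius within any fixed factor $1+\delta$ with a base below $2$, and, with randomization, within a factor $R\in[6,n]$ in time $\exp(O(n\log R/R))$ times a polynomial. We know of no earlier bounds of either kind. Under the Satisfiability Hypothesis [17], the latter exponent is essentially optimal for all algorithms when $R=n^\theta$, $0<\theta<1$.

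## 2. PRELIMINARIES

We put $N=\{1,\dots,n\}$, $e=(1,\dots,1)$, and $Q_a=[-a,a]^n$. The principal submatrix of $A$ on $S\subset N$ is $A_{SS}$, and the empty minor equals $1$. For $x\in\mathbb R^n$ we write $X=\operatorname{diag}(x)$. With the tolerance $\tau$ we always associate

$$\rho=\frac{1-\tau}{1+\tau},\qquad R=\frac1\rho .$$

Thus $|t|\le\rho$ if and only if $(1-t)/(1+t)\in[\tau,1/\tau]$.

A real polynomial is *multiaffine* if it has degree at most one in each variable. It is then determined by its values at the *vertices* $v\in\{\pm1\}^n$:

$$f(x)=\sum_v f(v)\prod_{i}\frac{1+v_ix_i}{2}.\tag{2.1}$$

Its minimum over a box is attained at a corner. We call $f$ *$\tau$-defective* if $f\not\equiv0$ and $f(t)\le0$ for some $t\in Q_\rho$. By (2.1), such an $f$ is negative at some vertex.

To a matrix $A$ we attach the multiaffine polynomial

$$f_A(x)=\det\left[\tfrac12(I+X)A+\tfrac12(I-X)\right].$$

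Let $x\in\{-1,0,1\}^n$ equal $1$ on $S$, $0$ on $B$, and $-1$ elsewhere. Let $I_B$ be the diagonal matrix with ones on $B$ and zeros elsewhere. Then

$$f_A(x)=2^{-|B|}\det(A+I_B)_{S\cup B,S\cup B}.\tag{2.2}$$

In particular, the vertex values of $f_A$ are the principal minors of $A$, and $f_A(-e)=1$.

**THEOREM 2.1.** *The following are equivalent:*

(i) *$A$ is $\tau$-admissible;*

(ii) *$f_A$ is not $\tau$-defective;*

(iii) *$\det(I+\tau A)>0$ and $A_\tau\in\mathbf P$.*

*They hold for all $\tau\in(0,1)$ if and only if $A\in\mathbf P_0$.*

*Proof.* For $x\in Q_\rho$, $f_A(x)$ is a positive multiple of $\det(A+D)$ with $d_i=(1-x_i)/(1+x_i)$. This gives (i) $\Leftrightarrow$ (ii). At the corner of $Q_\rho$ which is positive exactly on $S$,

$$f_A(x)=(1+\tau)^{-n}\det (A_\tau)_{SS}\,\det(I+\tau A)$$

whenever $A_\tau$ exists, while $f_A(-\rho e)=(1+\tau)^{-n}\det(I+\tau A)$ in any case. This gives (ii) $\Leftrightarrow$ (iii). The last assertion follows from (2.1) and continuity. ■

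The *sign-real spectral radius* $r(C)$ is the largest modulus of a real eigenvalue of a matrix $\operatorname{diag}(v)C$, $v\in\{\pm1\}^n$, or $0$ if there is none [15]. For $a>0$,

$$r(C)<1/a\iff \det(I-XC)>0\text{ for all }x\in Q_a,\tag{2.3}$$

as is seen by following the segments from $0$ to the corners of $Q_a$. Thus $r(C)$ is also the structured singular value of $C$ for independent real diagonal perturbations.

## 3. BASIC THEORY

We say that a probability distribution on $Q_1$ has *power $p$* at tolerance $\tau$ if every $\tau$-defective multiaffine polynomial is negative with probability at least $p$. The uniform distribution on the vertices has power $2^{-n}$. We construct three better distributions, for small, arbitrary, and large $\tau$.

**LEMMA 3.1.** *The product of distributions of powers $p'$ and $p''$, on disjoint sets of variables, has power $p'p''$.*

*Proof.* Let $f\not\equiv0$ and $f(t',t'')\le0$ with $(t',t'')\in Q_\rho$. It suffices to show that $f(x',\cdot)$ is $\tau$-defective with probability at least $p'$. There are two cases.

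(i) $f(\cdot,t'')\not\equiv0$. Then $f(x',t'')<0$ with probability at least $p'$.

(ii) $f(\cdot,t'')\equiv0$. Choose $y$ with $f(\cdot,y)\not\equiv0$. One of $\pm f(\cdot,y)$ is nonpositive at the origin, so $f(x',y)\ne0$ with probability at least $p'$. ■

**THEOREM 3.1.** *For every $\varepsilon\in(0,1)$ there are $\tau_0,c>0$ such that, for all $\tau\le\tau_0$ and all $n$, some distribution on $\{-1,0,1\}^n$ has power $c\,2^{-(1-(1-\varepsilon)\tau)n}$.*

*Proof.* Choose an integer $m$ such that $a:=m-2-\log_2(m+1)\ge(1-\varepsilon)(m+2)$. Put

$$\tau_0=\frac1{(m+1)2^{m+1}},\qquad b=\left\lceil\frac{m+1}{\tau}\right\rceil .$$

First let $n=b$. Draw a uniform vertex. With probability $\frac12$, replace its coordinates in a uniformly chosen $m$-element set $B$ by zeros. We claim that this distribution has power $2^{a-b}=2^{m-b}/(4(m+1))$.

Let $f\not\equiv0$ and $f(t)\le0$ with $t\in Q_\rho$. The claim is clear if $f$ has at least $2^m$ negative vertices. Suppose it has fewer.

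If there are two negative vertices, choose a coordinate in which they differ. Fix it at a value $\pm1$ for which the restricted polynomial is nonpositive at the remaining coordinates of $t$. The new face has fewer negative vertices, but at least one. Repeating this, we fix a set $K$ of fewer than $2^m$ coordinates and reach a face with exactly one negative vertex $v$.

For $T\subset N\setminus K$, let $v^T$ be $v$ with the signs in $T$ reversed. Apply (2.1) on the face and divide by the weight of $v$. Since $f(v^T)\ge0$ for $T\neq\varnothing$, we obtain

$$\sum_{\varnothing\ne T\subset N\setminus K}f(v^T)\,\tau^{|T|}\le -f(v).$$

Let $\Phi(B)$ be the sum of $f(v^T)$ over the nonempty $T\subset B\setminus K$. A given nonempty $T$ lies in $B$ with probability at most $(m/b)^{|T|}\le\frac m{m+1}\tau^{|T|}$. By Markov's inequality, $\Phi(B)<-f(v)$ with probability at least $1/(m+1)$. Moreover, $B$ meets $K$ with probability at most $2^m\tau\le1/(2(m+1))$.

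Hence, with probability at least $1/(2(m+1))$, replacing $v_B$ by zeros gives a point where $f$ equals $2^{-m}(f(v)+\Phi(B))<0$. The random signs outside $B$ agree with $v$ with probability $2^{m-b}$. This proves the claim.

For general $n$, use $\lfloor n/b\rfloor$ independent blocks and uniform signs on the remaining coordinates. By Lemma 3.1 and $b\le(m+2)/\tau$, the power is at least $2^{-n+a(n/b-1)}\ge2^{-a}2^{-n+(1-\varepsilon)\tau n}$. ■

For arbitrary $\tau$ we need two lemmas. Write $f=f^+-f^-$, where $f^\pm$ are the multiaffine polynomials with vertex values $\max(\pm f(v),0)$. For $x\in Q_1$ put

$$\gamma(x)=\begin{cases}-f(x)/f^-(x)&\text{if }f(x)<0,\\0&\text{otherwise.}\end{cases}$$

Then $0\le\gamma\le1$. Call $x_i$ *$\beta$-interior* if $(1-x_i)/(1+x_i)\in[\beta,1/\beta]$.

**LEMMA 3.2.** *Let $x\in Q_1$, $0<\beta<1$, and let $x_i$ be $\beta$-interior. Let $x^+,x^-,x^0$ arise from $x$ by setting $x_i=1,-1,0$. Then*

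$$\gamma(x)\le(1-\beta)\bigl(\gamma(x^+)+\gamma(x^-)\bigr)+\beta\,\gamma(x^0).$$

*Proof.* Assume $\gamma(x)>0$. Let $(p_1,q_1)$ and $(p_2,q_2)$ be the values of $(f^+,f^-)$ at the points $x^\pm$, numbered so that $q_1>0$ and $p_2q_1\ge p_1q_2$. The function

$$h(w)=\frac{p_1+wp_2}{q_1+wq_2}$$

is nondecreasing and concave for $w\ge0$. The ratio $f^+/f^-$ equals $h(0)$ at the first point, $h(1)$ at $x^0$, and $h(w)$ with some $w\ge\beta$ at $x$. Hence

$$\gamma(x)\le1-h(\beta)\le(1-\beta)(1-h(0))+\beta(1-h(1)).\qquad ■$$

The next proof bounds a polynomial from below on an interval by means of its constant term, a method used in [1].

**LEMMA 3.3.** *Let $f$ be $\tau$-defective with $Z$ negative vertices. There is an $x\in Q_1$ with $\gamma(x)\ge1/(4nZ^3)$ whose coordinates are $(\tau/3)$-interior, except possibly one which equals $\pm1$.*

*Proof.* Let $f(t)\le0$ with $t\in Q_\rho$, and let $\mu(v)$ be the term of $v$ in the expansion (2.1) of $f(t)$. Scale $f$ so that the negative terms sum to $-1$. The positive terms then sum to at most $1$. Choose $u$ with $\mu(u)\le-1/Z$, let $d(v)$ be the Hamming distance from $v$ to $u$, and put

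$$F(\lambda)=\sum_v\mu(v)\lambda^{d(v)}.$$

Then $|F(0)|\ge1/Z$, $F(1)\le0$, and $|F|\le2$ on the unit disk.

In the disk slit along $[\frac13,1)$, the slit has harmonic measure $\frac13$ at $0$. Indeed, the map $\lambda\mapsto\bigl(\frac34-4\lambda/(1+\lambda)^2\bigr)^{1/2}$ takes this domain onto the right half plane. It takes $0$ to $\sqrt3/2$ and the slit to the segment between $\pm i/2$, which subtends the angle $\pi/3$ there.

Let $H$ be the maximum of $|F|$ on $[\frac13,1]$. The two-constants theorem [14, Section 4.3] gives $1/Z\le H^{1/3}2^{2/3}$, so $H\ge1/(4Z^3)$. There are two cases.

(i) $F(\lambda)=-H$ for some $\lambda\in[\frac13,1]$. Put $w(v)=\lambda^{d(v)}$.

(ii) $F$ takes the value $H$ on $[\frac13,1]$. Since $F(1)\le0$, some $\lambda\in[\frac13,1]$ satisfies

$$-H\ge F'(\lambda)=\sum_{j}\ \sum_{v:\,v_j\ne u_j}\mu(v)\lambda^{d(v)-1}.$$

Choose $j$ whose inner sum is at most $-H/n$. Put $w(v)=\lambda^{d(v)-1}$ if $v_j\ne u_j$, and $w(v)=0$ otherwise.

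In both cases $\sum\mu(v)w(v)\le-H/n$, and the negative terms of this sum total at least $-1$. Since $w$ is a product of functions of single coordinates, the terms $\mu(v)w(v)$ are a common positive multiple of the terms of (2.1) at some point $x$. Thus $\gamma(x)\ge H/n$. In passing from $t$ to $x$, each ratio $(1-t_i)/(1+t_i)$ is multiplied by $\lambda^{\pm1}$, except that $x_j=-u_j$ in case (ii). ■

For $0\le\beta<1$, let $\pi_\beta$ be the distribution with independent coordinates equal to $0$ with probability $\beta/(2-\beta)$, and to each of $\pm1$ with probability $(1-\beta)/(2-\beta)$.

**THEOREM 3.2.** *For every $\tau\in(0,1)$, the distribution $\frac12(\pi_0+\pi_{\tau/3})$ has power $\frac14n^{-1/4}\,2^{-n}\exp(\tau n/24)$.*

*Proof.* Put $\beta=\tau/3$ and take $x$ from Lemma 3.3. Applying Lemma 3.2 to each $\beta$-interior coordinate in turn gives

$$\pi_\beta(f<0)\ge\frac{(1-\beta)\gamma(x)}{(2-\beta)^n}\ge 2^{-n}\,\frac{a}{Z^3},\qquad a:=\frac{\exp(\tau n/6)}{6n}.$$

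The factor $1-\beta$ accounts for the exceptional coordinate. Also $\pi_0(f<0)=2^{-n}Z$. Finally, $\max(Z,a/Z^3)\ge a^{1/4}$ and $2\cdot6^{1/4}<4$. ■

We turn to large tolerances. For the rest of this section assume $\rho\le\frac13$, and put

$$\ell=\ln R,\qquad\kappa=\rho(4+3\ell),\qquad\Gamma=2R\exp(2n\kappa).$$

Let $U,V$ be independent standard Cauchy variables, and let $W=\rho UV$. Let $\nu$ be the law of the variable which equals $W$ if $|W|\le1$, and otherwise equals an independent uniform variable $\xi\in[-1,1]$. This law is symmetric.

**LEMMA 3.4.** *If $h$ is multiaffine in $m$ variables, $t\in[-\rho,\rho]^m$, and $x$ has law $\nu^m$, then $\mathbb E\ln|h(x)|\ge\ln|h(t)|-m\kappa$.*

*Proof.* By changing one coordinate at a time, we reduce to the case $m=1$, $h(x)=x-a$ with $a$ real. Poisson's formula gives $\mathbb E\ln|U-z|=\ln|i-z|$ for $\operatorname{Im}z\le0$. Using it twice,

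$$\mathbb E\ln|W-a|=\mathbb E\ln\bigl|\rho U+i|a|\bigr|=\ln(\rho+|a|)\ge\ln|t-a|.$$

If $|W|>1$, then $\ln|W-a|\le\ln|W|+\ln(1+|a|)$. On the other hand,

$$\mathbb E\ln|\xi-a|\ge\ln(1+|a|)-2.$$

For $|a|\le1$ this holds because $|\xi-a|$ has density at most $1$, so the left side is at least $-1$. For $a>1$ it follows from $a-\xi\ge(1+a)(1-\xi)/2$, and $a<-1$ is symmetric.

So replacing $W$ by $\xi$ when $|W|>1$ loses at most $\mathbb E[\,2+\ln|W|\,;\,|W|>1\,]$. Since $\Pr(|U|>w)\le1/w$, we have $\Pr(|UV|>w)\le(1+\ln w)/w$ for $w\ge1$. The loss is therefore at most

$$2\rho(1+\ell)+\int_R^\infty\frac{1+\ln w}{w^2}\,dw=\kappa.\qquad ■$$

Call a multiaffine $h$ in $m\le n$ variables *steep* if $\max_{[-\rho,\rho]^m}|h|>\Gamma h(0)$. A polynomial which is not steep has $h(0)\ge0$.

**LEMMA 3.5.** *Let $h$ be steep and let $x$ have law $\nu^m$. With probability at least $\rho/2$, $h$ is negative at $0$ or at one of the points $(x_1,\dots,x_{k-1},\pm1,0,\dots,0)$, $1\le k\le m$.*

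*Proof.* We may assume $h(0)\ge0$. Then $H:=\max_{[-\rho,\rho]^m}|h|$ is positive. Extrapolating in each variable shows that $|h|\le R^nH$ on $[-1,1]^m$. Hence $\ln H+n\ell-\ln|h(x)|$ is nonnegative, and by Lemma 3.4 its mean is at most $n(\ell+\kappa)$. Markov's inequality gives

$$\Pr\bigl(|h(x)|\ge H\exp(-2n\kappa)\bigr)\ge\frac{\kappa}{\ell+2\kappa}\ge\frac{3\rho}{1+6\rho}\ge\rho.\tag{3.1}$$

Let $\mathcal G$ be the event that $h$ is nonnegative at all the listed points. The sequence $h(x_1,\dots,x_k,0,\dots,0)$ is a martingale. Stop it just before step $k$ if $h$ is negative at either listed point with index $k$. The stopped martingale is nonnegative, and on $\mathcal G$ it ends at $h(x)$. Thus $\mathcal G$ and the event in (3.1) occur together with probability at most $h(0)\exp(2n\kappa)/H<\rho/2$. ■

Let $\sigma$ give probability $(1-\rho)/(1+3\rho)$ to $0$ and $2\rho/(1+3\rho)$ to each of $\pm1$. All three probabilities are at least $\rho$. For a word $u$ over $\{-1,0,1\}$, let $f_u$ be $f$ with its first variables fixed at $u$.

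**LEMMA 3.6.** *Let $f$ be $\tau$-defective. A word with law $\sigma^n$ has a prefix $u$, possibly empty, for which $f_u$ is steep, with probability at least*

$$\frac\rho\Gamma\left(\frac{1-\rho}{1+3\rho}\right)^n.$$

*Proof.* We may assume that $f$ is not steep, so that $f(0)>0$. After changing signs of variables, we may also assume $f(\rho e)\le0$.

Build a binary tree from the empty word. A word $u$ of length less than $n$ is a *critical leaf* if one of its three one-letter extensions gives a steep polynomial. Otherwise its children are $u0$ and $u1$. Words of length $n$ are noncritical leaves.

No node gives a steep polynomial. At an internal node $u$, the extensions by $1$ and $-1$ have nonnegative values at the origin, with average $f_u(0)$. Consequently a leaf with $k$ ones satisfies $0\le f_u(0)\le2^kf(0)$. Writing $j$ for the length of a leaf, we have

$$0\ge f(\rho e)=\sum_{\text{leaves}}\rho^k(1-\rho)^{j-k}f_u(\rho,\dots,\rho).\tag{3.2}$$

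Let $s$ be the sum of $(2\rho)^k(1-\rho)^{j-k}$ over the critical leaves. We claim that $s\ge(1-\rho)^n/\Gamma$. This is clear if a word of zeros is critical. Otherwise the word of $n$ zeros contributes $(1-\rho)^nf(0)$ to (3.2), the other noncritical leaves contribute nonnegative terms, and the critical leaves contribute at least $-\Gamma sf(0)$. The claim follows.

The random word begins with a critical leaf with probability at least $s(1+3\rho)^{-n}$. Its next letter then gives a steep polynomial with probability at least $\rho$. ■

**THEOREM 3.3.** *If $3\le R\le n$, some distribution supported on $2^{O(n^2)}$ rational points has power*

$$p=\frac{R^{-17.5\,n/R}}{8R^3(n+1)^2}.$$

*Proof.* Draw $u$ and $x$ independently with laws $\sigma^n$ and $\nu^n$. Choose uniformly one of the $(n+1)^2$ expressions

$$(u_1,\dots,u_j,0,\dots,0),\qquad(u_1,\dots,u_j,x_{j+1},\dots,x_{k-1},\pm1,0,\dots,0),$$

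where $0\le j\le n$ in the first and $0\le j<k\le n$ in the second. Apply Lemma 3.5 to the shortest prefix supplied by Lemma 3.6. The power is at least

$$\frac{\rho^3\exp(-2n\kappa)}{4(n+1)^2}\left(\frac{1-\rho}{1+3\rho}\right)^n\ge2p,$$

because $2\kappa+\ln\frac{1+3\rho}{1-\rho}\le\rho(12.5+6\ell)\le17.5\rho\ell$.

It remains to round the $x_i$. The distribution is a mixture of product distributions, and $\{f<0\}$ meets every line parallel to an axis in an interval. Hence altering the $\nu$-probability of every interval by at most $p/n$ alters $\Pr(f<0)$ by at most $p$. Conditioning on $U$ shows that $\nu$ gives probability $O(\sqrt{R\eta})$ to an interval of length $\eta\le1$. Rounding to $O(n)$ binary digits therefore suffices. ■

## 4. CRITERIA WITH A TOLERANCE

A finite set $\mathcal X\subset Q_1$ is a *$\tau$-criterion* if, for every $A\in\mathbb R^{n\times n}$,

$$f_A(x)\ge0\text{ for all }x\in\mathcal X\quad\Longrightarrow\quad A\text{ is }\tau\text{-admissible}.$$

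If $f_A(x)<0$ for some $x\in\mathcal X$, then (2.1) shows that $A$ has a negative principal minor. In that case $A$ is neither row nor column sufficient. Let $M(n,\tau)$ be the least size of a $\tau$-criterion.

Let $\mathcal D_n$ be the set of polynomials $\det(G+XH)$ with $G,H\in\mathbb R^{n\times n}$. It contains every $f_A$ and is closed under multiplication by scalars. For $n\ge2$, fixing a variable gives a member of $\mathcal D_{n-1}$: the corresponding row becomes constant, and either it vanishes or we can perform a pivotal condensation on one of its elements.

Call $\mathcal X\subset Q_1$ a *net* if every $\tau$-defective member of $\mathcal D_n$ is negative somewhere on $\mathcal X$. A finite net is a $\tau$-criterion. Part (i) below is the usual random construction of nets; cf. [6].

**LEMMA 4.1.** (i) *If a distribution on $s$ points has power $p$, its support contains a net of size $O(n^2\log(2ns)/p)$.*

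(ii) *A Cartesian product of nets is a net.*

*Proof.* (i): The values of $\det(G+XH)$ at the $s$ points are polynomials of degree at most $n$ in the $2n^2$ elements of $G$ and $H$. By [13], $s$ polynomials of degree at most $d$ in $k$ real variables take at most $(cds)^k$ sign vectors, with $c$ an absolute constant.

Draw $q$ points independently. For a fixed sign vector arising from a $\tau$-defective polynomial, they miss all its negative positions with probability at most $\exp(-pq)$. If $pq>2n^2\ln(cns)$, some outcome works for all these sign vectors.

(ii): Repeat the proof of Lemma 3.1, using the closure properties of $\mathcal D_n$. ■

**THEOREM 4.1.** *There is an absolute constant $c$ such that, for $n\ge2$:*

(i) *$M(n,\tau)\le n^c\,2^{(1-\tau/17)n}$ for every $\tau\in(0,1)$;*

(ii) *for every $\varepsilon\in(0,1)$ there are $\tau_0,c_\varepsilon>0$ with $M(n,\tau)\le c_\varepsilon n^c\,2^{(1-(1-\varepsilon)\tau)n}$ for $\tau\le\tau_0$;*

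(iii) *$M(n,\tau)\le n^cR^{18n/R}$ if $3\le R\le n$.*

*The criteria can be taken to be nets of rational points. In* (i) *and* (ii) *they use only determinants of the form* (2.2).

*Proof.* Apply Lemma 4.1(i) to Theorems 3.2, 3.1, and 3.3, noting that $1/24>(\ln2)/17$. ■

For the lower bound we need an elementary inequality.

**LEMMA 4.2.** *For $y>0$, $2^{-y}+2^{-1/y}\le1$.*

*Proof.* With $p=2^{-y}$, the assertion becomes $\ln p\,\ln(1-p)\le(\ln2)^2$. The left side is symmetric about $\frac12$. Its derivative has the sign of $(1-p)\ln(1-p)-p\ln p$. On $[0,\frac12]$ this function is concave and vanishes at both ends, so it is nonnegative. ■

**THEOREM 4.2.** *For all $n$ and all $\tau\in(0,1)$,*

$$M(n,\tau)\ge(2^n-1)2^{-\tau n}\ge\tfrac12\,4^{n/(R+1)}.$$

*More generally, consider an adaptive randomized procedure which sees only the signs of $f_A$ at points of $Q_1$ of its choice. Suppose that it accepts $I$, and rejects each matrix that is not $\tau$-admissible, with probability at least $\frac23$. Then in the worst case it examines at least $\frac13(2^n-1)2^{-\tau n}$ points.*

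*Proof.* Fix $c>\tau n$. For $\eta>0$ put

$$E=c^{-1}\bigl(\eta I-(1+\eta)ee^T\bigr).$$

Every principal minor of $E$ of order $k\ge1$ equals $-c^{-k}\eta^{k-1}(k+(k-1)\eta)$, which is negative.

For a vertex $s\ne-e$ put $u_i=1+s_ix_i$, $w_i=1-s_ix_i$, and $G_s(x)=\operatorname{diag}(u)+\operatorname{diag}(w)E$. Then

$$g_s(x):=-\det G_s(x)=-\prod_iu_i+\sum_{T\ne\varnothing}|\det E_{TT}|\prod_{i\in T}w_i\prod_{i\notin T}u_i.\tag{4.1}$$

This is negative at $s$ and positive at all other vertices. At $x=\rho s$ we have $w_i/u_i=\tau$, so

$$g_s(\rho s)=(1+\rho)^n\bigl(-1+\tau n/c+O(\eta)\bigr).$$

Choose $\eta$ so small that this is negative.

Put $A_s=G_s(e)G_s(-e)^{-1}$. Row $i$ of $G_s(x)$ depends only on $x_i$, and affinely. Hence

$$G_s(x)=\tfrac12(I+X)G_s(e)+\tfrac12(I-X)G_s(-e),$$

and $f_{A_s}=g_s/g_s(-e)$ with $g_s(-e)>0$. So none of the $2^n-1$ matrices $A_s$ is $\tau$-admissible.

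Fix $x\in Q_1$ and suppose that $g_s(x)\le0$. Every $u_i$ is positive, since otherwise the vertex $s$ has weight zero in (2.1). Keeping only the singletons $T$ in (4.1) gives $\sum_iw_i/u_i\le c$. Put $y_i=(1-x_i)/(1+x_i)\in[0,\infty]$, so that $w_i/u_i=y_i^{s_i}$. With the convention $2^{-\infty}=0$, the number of $s$ with $g_s(x)\le0$ is at most

$$\sum_{s\in\{\pm1\}^n}2^{\,c-\sum_iy_i^{s_i}}=2^c\prod_i\bigl(2^{-y_i}+2^{-1/y_i}\bigr)\le2^c.$$

Thus a $\tau$-criterion has at least $(2^n-1)2^{-c}$ points.

Now let a procedure examine at most $q$ points, and fix its random choices. Since $f_I\equiv1$, its run on $A_s$ differs from its run on $I$ for at most $q2^c$ vertices $s$. For each $s$ the runs must differ with probability at least $\frac13$. Hence $q2^c\ge(2^n-1)/3$. Let $c$ decrease to $\tau n$. ■

**COROLLARY 4.1.** *Both the lower and the upper limit of $n^{-1}\log_2M(n,\tau)$, as $n\to\infty$, equal $1-\tau+o(\tau)$ as $\tau\to0$.*

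**REMARK 4.1.** Each $A_s$ has exactly one nonpositive principal minor, and every nonempty index set occurs in this way. A criterion using only the signs of principal minors of $A$ therefore needs all $2^n-1$ of them, however large the tolerance.

## 5. PRACTICALITIES

The following procedure applies to a criterion or to independent samples from a distribution of Section 3.

**PROCEDURE 5.1** [Testing $A$ with tolerance $\tau$, given a list of points].

- **S1:** If the list is exhausted, stop and declare $A$ $\tau$-admissible. Otherwise take the next point $x$.
- **S2:** Compute $f_A(x)$ by pivotal condensation. If $f_A(x)\ge0$, go to S1.
- **S3:** For $i=1,\dots,n$, replace $x_i$ by a value $\pm1$ which keeps $f_A(x)$ negative. Stop; $\det A_{SS}<0$ for $S=\{i:x_i=1\}$.

Step S3 is possible because $f_A$ is multiaffine.

**EXAMPLE 5.1.** Let $n\ge2$ and $A=I-(1+\tau)P$, where $P$ is the permutation matrix of an $n$-cycle. All proper principal minors equal $1$, and

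$$\det(A+D)=\prod_i(1+d_i)-(1+\tau)^n.$$

So $A$ is not $\tau$-admissible, but a random principal minor is negative with probability only $2^{-n}$. On the other hand, $\det(A+I_B)<0$ whenever $|B|\le\tau n$, since $2^\tau<1+\tau$. Add $1$ to $\lfloor\tau n\rfloor$ diagonal elements and condense on them. By Schur's formula, the remaining matrix of order $n-\lfloor\tau n\rfloor$ still has a negative principal minor.

From now on the data are rational, and $L$ is their binary length. We write $O^*(\cdot)$ for a bound on bit operations up to a polynomial factor in $L$.

**THEOREM 5.1.** *Let $T$ be one of the following:*

- *$2^{(1-\tau/17)n}$, for any $\tau\in(0,1)$;*
- *$2^{(1-(1-\varepsilon)\tau)n}$, for fixed $\varepsilon\in(0,1)$ and $\tau$ below a threshold depending on $\varepsilon$;*
- *$R^{18n/R}$, for $3\le R\le n$.*

(i) *For fixed $\tau$, a deterministic algorithm running in time $O^*(T)$ either finds a negative principal minor of $A$ or correctly declares $A$ $\tau$-admissible.*

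(ii) *If $\tau$ is part of the input, a randomized algorithm does the same in time $O^*(T)$, except that it makes a false declaration with probability at most $2^{-L}$.*

*Proof.* (i): We repeat a net of constant dimension, as is done with covering codes in [5]. The exponents in Section 3 are strictly better than those in $T$; in the second case use Theorem 3.1 with $\varepsilon/2$. By Lemma 4.1(i), some dimension $b$, independent of $n$, therefore has a rational net with at most $T^{b/n}$ points. Store this net in the algorithm.

Take the product of $\lfloor n/b\rfloor$ copies, with all vertices on the remaining coordinates. By Lemma 4.1(ii) this is a net, and it has $O(T)$ points. Apply Procedure 5.1.

(ii): Apply Procedure 5.1 to $O(L/p)$ samples, where $p$ is the power in the appropriate theorem of Section 3. Each distribution can be generated in polynomial time to an accuracy which at most halves its power. For $\nu$, generate the Cauchy variables as tangents of uniform angles and use the rounding argument in Theorem 3.3. ■

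**COROLLARY 5.1.** *Fix a rational $\delta\in(0,1]$. Given $A$ with operator norm $\|A\|\le1$, one can find deterministically, in time $O^*(2^{(1-\delta/51)n})$, either a negative principal minor of $A$ or a sufficient matrix within distance $\delta$ of $A$.*

*Proof.* Take $\tau=\delta/3$, and use Theorem 2.1 together with $A_\tau-A=\tau(I-A^2)(I+\tau A)^{-1}$. ■

**COROLLARY 5.2.** *For a rational $n\times n$ matrix $C$, the number $r(C)$ can be approximated*

(i) *within any fixed factor $1+\delta\le2$, deterministically, in time $O^*(2^{(1-\delta/68)n})$;*

(ii) *within a given factor $K\in[6,n]$, with error probability at most $\frac13$, in time $O^*(K^{36n/K})$.*

*Proof.* We use the Cayley transform, as in [15]. Let $\lambda>0$. If $\det(I+C/\lambda)\le0$, then $r(C)\ge\lambda$. Otherwise put $A=(I-C/\lambda)(I+C/\lambda)^{-1}$. Then

$$f_A(x)\det(I+C/\lambda)=\det(I-XC/\lambda).$$

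By (2.3), a negative principal minor of $A$ gives $r(C)\ge\lambda$, while $\tau$-admissibility gives $r(C)<R\lambda$.

Root bounds for characteristic polynomials give a polynomial $q=q(L)$ such that $r(C)=0$ or $2^{-q}\le r(C)\le2^q$. Run the test along a geometric progression of values $\lambda$, with ratio $\omega$, from below $2^{-q}/R$ to above $2^q$. If the conclusion $r(C)\ge\lambda$ never occurs, then $r(C)=0$. Otherwise the largest $\lambda$ for which it occurs satisfies $\lambda\le r(C)<\omega R\lambda$.

For (i) take $\tau=\delta/4$ and a rational $\omega\in(1,1+\delta/5]$. For (ii) take $R=K/2$ and $\omega=2$, repeating the tests to reduce the error probability. ■

Theorem 4.2 concerns tests which use only signs. For arbitrary algorithms we have a conditional bound. The *Satisfiability Hypothesis* [17] says that there is no $\varepsilon>0$ for which satisfiability of CNF formulas of length $s$ can be decided in time $O(2^{s^{1-\varepsilon}})$; see [9] for a recent discussion.

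**THEOREM 5.2.** *Fix $\theta\in(0,1)$. It is NP-hard to distinguish $r(C)\le1$ from $r(C)>2n^\theta$. Under the Satisfiability Hypothesis, this cannot be done in time $O^*(2^{n^{1-\theta-\varepsilon}})$ for any $\varepsilon\in(0,1-\theta)$. The randomized form of the hypothesis excludes randomized algorithms likewise.*

*Proof.* Satisfiability for a formula of length $s$ reduces to deciding whether a multigraph with $k=O(s)$ vertices has a cut with at least $q$ edges, where $1\le q=O(s)$ [10, Chapter 9]. We encode this question in a determinant, following [12, 15]. Let $\Lambda$ be the Laplacian of the multigraph, and put

$$C_0=\begin{bmatrix}0&\Lambda/(4q-2)\\ee^T&0\end{bmatrix}.$$

For $y=(y',y'')\in\mathbb R^{2k}$ and $Y=\operatorname{diag}(y)$,

$$\det(I-YC_0)=1-\frac{y'^T\Lambda y''}{4q-2}.$$

Since $\Lambda$ is positive semidefinite, the maximum of $y'^T\Lambda y''$ on the unit cube is four times the maximum cut. If no cut has $q$ edges, the determinant is thus positive on that cube. Otherwise it is negative at a point with all coordinates $\pm a$, where $a=1-1/(5q)$.

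Next we replace each variable by $m$ variables. Let $J$ be the $m\times m$ matrix of ones, and let $H$ be the skew-symmetric matrix with ones above the diagonal. The matrices $H\pm J$ are triangular, so

$$\det\bigl(I-X(H\pm J)\bigr)=\prod_j(1\mp x_j).$$

The function $\det(I-X(H+zJ))$ is affine in $z$. For $x\in(-1,1)^m$ it follows that $\det(I-XH)>0$ and

$$e^T(I-XH)^{-1}Xe=\frac{\prod(1+x_j)-\prod(1-x_j)}{\prod(1+x_j)+\prod(1-x_j)}=\tanh\sum_j\operatorname{artanh}x_j.\tag{5.1}$$

Put $C=I\otimes H+C_0\otimes J$, of order $n=2km$. By Sylvester's determinant identity, on the open unit cube $\det(I-XC)$ is a positive multiple of $\det(I-YC_0)$. Here $y_i$ is the expression (5.1) for the $i$th block of variables.

If no cut has $q$ edges, (2.3) gives $r(C)\le1$. Otherwise $\det(I-XC)<0$ at a point with all

$$|x_j|\le\frac{\operatorname{artanh}a}{m}\le\frac{\ln(10q)}{2m},$$

so $r(C)\ge2m/\ln(10q)$.

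Choose $m$ so that $m^{1-\theta}$ exceeds $(2k)^\theta\ln(10q)$ by at most a constant factor. Then $2m/\ln(10q)>2n^\theta$ and $n^{1-\theta}=O(s\log s)$. All the assertions follow. ■

By the proof of Corollary 5.2, the same lower bound applies to tests with $R=n^\theta$. For earlier results on the hardness of approximating structured singular values, see [11].

Table 1 collects the bounds, with polynomial factors omitted.

**TABLE 1.** NUMBER OF DETERMINANT SIGNS

| Criterion | Necessary | Enough |
|---|---|---|
| Principal minors only, any $\tau$ | $2^n$ | $2^n$ |
| General, $\tau\to0$ | $2^{(1-\tau)n}$ | $2^{(1-\tau+o(\tau))n}$ |
| General, any $\tau$ | $2^{(1-\tau)n}$ | $2^{(1-\tau/17)n}$ |
| General, $3\le R\le n$ | $4^{n/(R+1)}$ | $R^{18n/R}$ |

The savings are asymptotic, and the constants $17$ and $18$ have not been optimized. When $\tau n$ is small, Theorem 4.2 leaves little to gain from signs, and the exact tests of [2, 20] remain preferable. We do not know whether the exponent $1-\tau$ is exact for all sufficiently small $\tau$, or whether the factor $\log R$ in the exponent of Theorem 4.1(iii) is needed.

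## REFERENCES

1. P. Borwein, T. Erdélyi, and G. Kós, Littlewood-type problems on $[0,1]$, *Proc. London Math. Soc.* 79:22–46 (1999).
2. R. W. Cottle and S.-M. Guu, Two characterizations of sufficient matrices, *Linear Algebra Appl.* 170:65–74 (1992).
3. R. W. Cottle, J.-S. Pang, and V. Venkateswaran, Sufficient matrices and the linear complementarity problem, *Linear Algebra Appl.* 114/115:231–249 (1989).
4. G. E. Coxson, The P-matrix problem is co-NP-complete, *Math. Programming* 64:173–178 (1994).
5. E. Dantsin, A. Goerdt, E. A. Hirsch, R. Kannan, J. Kleinberg, C. Papadimitriou, P. Raghavan, and U. Schöning, A deterministic $(2-2/(k+1))^n$ algorithm for $k$-SAT based on local search, *Theoret. Comput. Sci.* 289:69–83 (2002).
6. D. Haussler and E. Welzl, $\varepsilon$-nets and simplex range queries, *Discrete Comput. Geom.* 2:127–151 (1987).
7. E. A. Hirsch, Worst-case study of local search for MAX-$k$-SAT, *Discrete Appl. Math.* 130:173–184 (2003).
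8. H. Ma, L. A. Végh, and A. Vladu, Newton steps are faster for linear complementarity problems, arXiv:2611.07815 (2026).
9. MIT Hardness Group, J. Brunner, E. D. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li, and J. Lynch, ETH is dead, long live SH, arXiv:2611.02650 (2026).
10. C. H. Papadimitriou, *Computational Complexity*, Addison-Wesley, Reading, Mass., 1994.
11. M. Fu, The real structured singular value is hardly approximable, *IEEE Trans. Automat. Control* 42:1286–1288 (1997).
12. S. Poljak and J. Rohn, Checking robust nonsingularity is NP-hard, *Math. Control Signals Systems* 6:1–9 (1993).
13. R. Pollack and M.-F. Roy, On the number of cells defined by a set of polynomials, *C. R. Acad. Sci. Paris Sér. I* 316:573–577 (1993).
14. T. Ransford, *Potential Theory in the Complex Plane*, Cambridge U.P., Cambridge, 1995.
15. S. M. Rump, Theorems of Perron–Frobenius type for matrices without sign restrictions, *Linear Algebra Appl.* 266:1–42 (1997).
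16. S. M. Rump, On P-matrices, *Linear Algebra Appl.* 363:237–250 (2003).
17. R. E. Stearns and H. B. Hunt III, Power indices and easier hard problems, *Math. Systems Theory* 23:209–225 (1990).
18. M. J. Tsatsomeros and L. Li, A recursive test for P-matrices, *BIT* 40:410–414 (2000).
19. P. Tseng, Co-NP-completeness of some matrix classification problems, *Math. Programming* 88:183–192 (2000).
20. H. Väliaho, Criteria for sufficient matrices, *Linear Algebra Appl.* 233:109–129 (1996).
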